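# Optimal mixing of local lifted Markov chains for one-dimensional hard spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a local Markov chain can equilibrate $N$ hard spheres on a continuous ring. The chains considered move one sphere per step to a position between its neighbors, read only the two adjacent gaps, and may carry lifting variables that are independent of the configuration in the steady state. We prove that the smallest mixing time in this class is of order $N^{3/2}$. This improves on the $O(N^2)$ events of the sequential event-chain algorithm of Lei and Krauth, which we show to be optimal among ordinary event chains with configuration-independent schedules. Our upper bound comes from an explicit irreversible chain and holds from every initial state. It implies the existence of a stopping rule that returns a perfect sample after $O(N^{3/2})$ steps on average. The constants are large, and the chain must occasionally make jumps much longer than the mean gap.

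## Global balance, lifting, mixing times

A Markov-chain Monte Carlo algorithm must leave its target distribution $\pi$ invariant. This global-balance condition is much weaker than detailed balance. It allows even more freedom when the configuration is supplemented with auxiliary, or lifting, variables [1–3]. The speed of an algorithm is measured with the total variation distance (TVD),

$$\|\tilde\pi-\pi\|_{\rm TV}=\sup_{\mathcal A}|\tilde\pi(\mathcal A)-\pi(\mathcal A)|,$$

and the mixing time is the number of steps that brings this distance down to $1/4$ from every initial state. A stopping rule realizes perfect sampling if the configuration it selects has exactly the distribution $\pi$.

Hard spheres in one dimension are a standard model for comparing such algorithms. The reversible heat-bath algorithm mixes in order $N^3\log N$ steps on an interval [4,5]. Kapfer and Krauth [6] found faster mixing in simulations of irreversible chains. Lei and Krauth [7] then proved that event-chain Monte Carlo (ECMC) [8], with uniformly distributed chain lengths, gives a perfect sample in $O(N^2\log N)$ events, and that a sequential version needs only $O(N^2)$.

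To our knowledge, no local algorithm satisfying global balance has since been shown to mix on a scale below $N^2$, and several results point to a barrier there. For ECMC with factor fields, simulations give an equilibrium autocorrelation time of order $N^{3/2}$ events, but a mixing time of order $N^2$ [9]. Maggs [10] obtained an $N^2$ bound for ECMC on the harmonic chain by a transport argument. On the lattice, Zhang and Krauth [11] proved that the exclusion process and the lifted totally asymmetric exclusion process have diameters of order $N^2$ at fixed density. The common reason is that $N$ particles must each travel of order $N$ mean gaps.

Here we construct a local chain that mixes in $O(N^{3/2})$ steps in the continuum, and we show that no chain of the same class is faster. The chain works like a heat engine. It uses a density difference to inflate one gap, and this gap then carries free volume through the system in large portions. Three ingredients are borrowed. The demon variable goes back to Creutz [12], and we use it like the persistent acceptance variable of Murray and Elliott and of Neal [13,14]. Reversal upon rejection is the usual lifting mechanism [1,3]. Moves on a hierarchy of blocks recall multigrid Monte Carlo [15]. The new ingredient is a "staircase" of geometrically growing compressions and expansions, which performs a large collective move with few single-sphere steps.

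## Hard spheres in 1D, local chains, lower bounds

As in [7], we remove the sphere diameters and consider $N$ points on a ring of free length $L$. A configuration is a vector of gaps

$$g\in\Omega=\{g_i\ge0,\ g_1+\dots+g_N=L\},$$

and $\pi$ is uniform on $\Omega$. Sphere $i$ separates $g_i$ from $g_{i+1}$, with indices modulo $N$. Up to rotation and numbering, the positions $x_1,\dots,x_N$ are independent and uniform under $\pi$. Throughout, $N$ is larger than an absolute constant, and all implied constants are absolute.

A *local lifted chain* is a Markov chain of pairs $(g,\lambda)$ with two properties.

1. The lifting variable $\lambda$ specifies an active sphere $i$. A step changes only $\lambda$ and the pair $(g_i,g_{i+1})$, at fixed $g_i+g_{i+1}$. Its law depends only on $(g_i,g_{i+1},\lambda)$.
2. A product distribution $\pi\otimes\nu$ is stationary.

The class contains the heat-bath algorithm and the reversible, forward, lifted and sequential Metropolis algorithms of [6,7], with labels and counters included in $\lambda$. The general liftings of [2] store an entire path through the configuration, and do not provide these properties.

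We define $t_{\rm mix}$ with the worst initial state $(g,\lambda)$, but compare only the point configuration, up to rotation and relabeling, with equilibrium. This follows the convention of [7]. Our main result is

$$\boxed{\ \frac{N^{3/2}}{202}\ \le\ \inf_{\text{local lifted chains}}t_{\rm mix}\ \le\ C\,N^{3/2}.\ }\tag{1}$$

The upper bound will be proved in the stronger sense of convergence of the entire lifted state.

The lower bound is a test-function argument, whose exponent agrees with the scaling arguments of [9]. Let

$$f=\Big|\sum_j e^{2\pi \mathrm i x_j/L}\Big|.$$

One step changes $f$ by at most $2\pi(g_i+g_{i+1})/L$. In the steady state, $i$ is independent of $g$, so that

$$\langle|f_t-f_0|\rangle\le 4\pi t/N .\tag{2}$$

By the central limit theorem, the equilibrium law of $f/\sqrt N$ converges to the density $2re^{-r^2}$, which is smaller than $0.86$. For large $N$, every interval of length $\sqrt N/2$ therefore contains $f$ with equilibrium probability at most $1/2$. At $t=t_{\rm mix}$, conditionally on any initial state, we thus have $|f_t-f_0|>\sqrt N/4$ with probability at least $1/4$. Eq. (2) gives $t_{\rm mix}\ge N^{3/2}/(64\pi)$, which proves the left side of eq. (1).

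If the steady state has marginal $\pi$ but is not a product, a jump is still bounded by the largest gap. This gap has mean $O(L\log N/N)$, so the lower bound loses at most a factor of order $\log N$.

We next examine the $N^2$ barrier. Let $W=\min_y\sum_j\operatorname{dist}(x_j,y)$, with distances taken on the ring. Under $\pi$, the ratio $W/(NL)$ tends to $1/4$ in probability. This follows from the law of large numbers on a finite grid of values of $y/L$, since each summand is Lipschitz in $y$. Starting from the compact state, in which all points coincide, the total distance traveled is at least the final value of $W$. An algorithm that reaches TVD $\epsilon$ from this state must therefore satisfy

$$\text{total distance}\ \ge\ (1-o(1))\,NL/4\quad\text{with probability at least }1-\epsilon-o(1).\tag{3}$$

Consider ECMC without factor fields. Let the number of chains, their initial spheres and their signed lengths $\ell_1,\ell_2,\dots$ have any joint distribution that is independent of the configuration. In equilibrium, a chain of length $\ell$ moves one point through $N-1$ uniformly distributed points, and has $(N-1)|\ell|/L$ events on average. If the schedule reaches TVD $\epsilon$ from the compact state, eq. (3) shows that its mean number of events, when run in equilibrium, is

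$$\frac{N-1}{L}\Big\langle\sum_k|\ell_k|\Big\rangle\ \ge\ (1-\epsilon-o(1))\frac{N^2}{4}.\tag{4}$$

The same bound then holds for the most expensive initial configuration. Sequential ECMC with $\ell$ uniform on $(-L/2,L/2)$ has an equilibrium cost of $N(N-1)/4$ events. It is thus optimal among these schedules as $\epsilon\to0$, including the constant.

Eq. (3) also shows that a chain whose jumps never exceed $h$ mean gaps needs at least of order $N^2/h$ steps. To attain eq. (1), a chain must make jumps of order $\sqrt N$ mean gaps or more, although its average jump in the steady state is at most two mean gaps.

## From single-sphere gates to collective moves

We add a demon $E\ge0$ with weight $e^{-E}$, and write $\mu=\pi\otimes e^{-E}dE$. A *gate* at sphere $i$ is a $\mu$-preserving bijection between two subsets of $\Omega\times[0,\infty)$, its domain and its range, that reads and changes only $(g_i,g_{i+1},E)$. The *exchange gate* with parameter $s\in\mathbb R$ is

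$$(g_i,\ g_{i+1},\ E)=(c,\ y,\ E)\ \longmapsto\ (e^sy,\ \ c+y-e^sy,\ \ E+s).\tag{5}$$

It is allowed whenever the three results are nonnegative. The gap $c$, which we call the *bubble*, passes to the other side of the gap $y$ and supplies the length needed to rescale it. At fixed $c+y$, the map multiplies $dy$ by $e^s$ and the demon's weight by $e^{-s}$, so it preserves $\mu$. The mirror image of eq. (5) moves the bubble to the left.

An *attempt* is specified by a distribution $\rho$ of a parameter $\omega$ and by a list of gates $G_1,\dots,G_R$ depending on $\omega$. We pad the lists with identity gates so that $R$ is independent of $\omega$. The attempt has a counter $r\in\{1,\dots,R\}$ and a direction $\pm$. It begins by drawing $\omega$ from $\rho$, a fresh exponential $E$, and one of the entries $(1,+)$ and $(R,-)$ with equal probabilities. Each step then follows the rule

$$\begin{aligned}
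(r,+):&\quad\text{apply }G_r\text{ and go to }(r+1,+);&&\text{if not allowed, go to }(r-1,-),\\
(r,-):&\quad\text{apply }G_r^{-1}\text{ and go to }(r-1,-);&&\text{if not allowed, go to }(r+1,+).
\end{aligned}\tag{6}$$

The attempt ends at one of the exits $(R+1,+)$ and $(0,-)$. Either it applies the whole list or its inverse, and is *accepted*, or it meets a forbidden gate and retraces its steps to the initial configuration. In both cases it lasts at most $2R$ steps. We also count a heat-bath move as an attempt with $R=1$: from either entry, it places the active sphere uniformly between its neighbors and exits.

The collective moves act on a binary tree of index intervals, whose root $\{1,\dots,N\}$ has depth $0$. An interval $I$ with at least three indices is a *node*. We split it into a left block $A$, one middle index and a right block $B$, with sizes $p=|A|$ and $q=|B|$ differing by at most one. The blocks are the children of $I$, and the middle gap is its bubble. With $n=p+q$, we have $p,q\ge n/3$. Intervals with one or two indices are leaves. At depth $d$ there are at most $2^d$ intervals, each of size at most $N/2^d$.

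Let $S_I,S_A,S_B$ be the corresponding sums of gaps. To each node we attach the coordinate

$$u=(a,b),\qquad a=p\log\frac{nS_A}{pS_I},\qquad b=q\log\frac{nS_B}{qS_I}.$$

To each leaf $\{i,i+1\}$ we attach the fraction $g_i/(g_i+g_{i+1})$. Together, these coordinates determine any configuration with positive gaps.

Under $\pi$, the gaps are independent exponential variables rescaled to have sum $L$. The sum of a block of such variables is gamma distributed, and is independent of the ratios inside the block. The tree coordinates are therefore independent under $\pi$, and $(S_A/S_I,S_B/S_I)=(s,s')$ has density proportional to $s^{p-1}s'^{\,q-1}$. Equivalently, $u$ has density proportional to $e^{-F(u)}$ on $K$, where

$$F(u)=-a-b,\qquad K=\{(a,b):\ pe^{a/p}+qe^{b/q}\le n\}.\tag{7}$$

The inequality in eq. (7) says that the bubble is nonnegative. The set $K$ is convex and contains the origin, and lowering either coordinate of a point of $K$ keeps it in $K$.

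To *rescale $A$ by $v$*, the bubble crosses the $p$ gaps of $A$ through exchange gates with $s=v/p$, and returns through exchange gates with $s=0$. The gaps are then back in their original order, and those of $A$ have been multiplied by $e^{v/p}$. The result is $a\to a+v$ and $E\to E+v$. No other tree coordinate changes, because $S_I$ and the ratios inside $A$ and inside $B$ are conserved. The bubble and the demon vary monotonically along the way. Hence these $2p$ gates are all allowed exactly when $(a+v,b)\in K$ and $E+v\ge0$. The block $B$ is rescaled in the same way.

We now implement a displacement $\omega=(\alpha,\beta)$ of $u$ with gain $\Gamma=\alpha+\beta\ge0$. A large compression in a single pass would require an improbably large demon. We therefore split $\omega$ into a *staircase*, in which the gain of the earlier stairs pays for the next one. Set

$$D=\max(1,-\alpha,-\beta),\qquad \tau_0=0,\qquad \tau_{j+1}=\min\Big(1,\ \tau_j+\frac{1+\Gamma\tau_j}{D}\Big),\tag{8}$$

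and let $J$ be the first index with $\tau_J=1$. For $0\le j<J$, stair $j$ rescales $A$ by $(\tau_{j+1}-\tau_j)\alpha$ and $B$ by $(\tau_{j+1}-\tau_j)\beta$, starting with the block that has the smaller of these two signed amounts. Each stair consists of $2n$ gates.

Every stair except possibly the last advances $\tau$ by at least $1/D$. Moreover, $1+\Gamma\tau_j=(1+\Gamma/D)^j$ for $j<J$. Using $\log(1+x)\ge x/(1+x)$, we obtain

$$J\le 2D,\qquad\text{and, for }\Gamma>0,\qquad J\le1+\Big(1+\frac D\Gamma\Big)\log(1+\Gamma).\tag{9}$$

When $D$ and $\Gamma$ are both of order $n$, the staircase changes the block lengths by constant factors with only $O(n\log n)$ gates. This is how the transport bound is circumvented.

To determine when the staircase is allowed from $u\in K$, we first consider the bubble. The condition $u+\omega\in K$ is clearly necessary. If it holds, all points $u+\tau_j\omega$ lie in $K$ by convexity. The second rescaling of each stair is by a nonnegative amount, since $\Gamma\ge0$. The intermediate corner of stair $j$ thus lies coordinatewise below $u+\tau_{j+1}\omega$, and also belongs to $K$. The bubble therefore stays nonnegative throughout.

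The demon has the value $E+\Gamma\tau_j$ at the start of stair $j$. During this stair it drops by at most $D(\tau_{j+1}-\tau_j)\le1+\Gamma\tau_j$. Its minimum over the staircase is thus $E-E_\omega$, where $E_\omega\in[0,1]$ does not depend on the configuration. The whole staircase is consequently the map

$$(u,E)\mapsto(u+\omega,\ E+\Gamma),\qquad\text{allowed exactly when } u+\omega\in K\text{ and }E\ge E_\omega .\tag{10}$$

Its inverse is allowed from $(u,E)$ exactly when $u-\omega\in K$ and $E\ge E_\omega+\Gamma$.

Given a bounded set of displacements that is symmetric about the origin, let $\rho$ be uniform on its half $\alpha+\beta\ge0$. The attempt built from the staircases proposes $\eta=\pm\omega$, uniformly on the whole set. By eq. (10), it accepts with probability

$$\mathbf 1\{u+\eta\in K\}\ e^{-E_\omega}\min\big(1,\ e^{F(u)-F(u+\eta)}\big).\tag{11}$$

This is the Metropolis filter multiplied by a factor in $[e^{-1},1]$ that is the same for $\eta$ and $-\eta$. Each completed attempt is therefore reversible with respect to $\pi$, and it reads and changes the coordinate of one node only.

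## Descents, mixing of the collective moves

We now choose proposals that equilibrate a node without knowledge of its state. For $h\ge1$, define

$$K_h=\{u\in K:F(u)\le h\},\qquad w=h+2\sqrt{nh},\qquad \mathcal R_h=\{(\alpha,\beta):|\alpha+\beta|\le h,\ |\alpha|\le w\}.$$

The parallelogram $\mathcal R_h$ has area $|\mathcal R_h|=4hw$. We need two geometric facts:

$$K_h-K_h\subset\mathcal R_h,\qquad |K_{\theta h}|\ge\frac{\theta^2}{72}\,|\mathcal R_h|\quad\text{for }1/h\le\theta\le1.\tag{12}$$

To prove the first, put $\psi_p(a)=p(e^{a/p}-1)-a\ge0$. The condition $u\in K$ reads

$$\psi_p(a)+\psi_q(b)\le F(u),$$

so $0\le F\le h$ on $K_h$. Since $\psi_p(a)\ge a^2/(2p)$ for $a\ge0$, points of $K_h$ satisfy $a\le\sqrt{2ph}$ and $b\le\sqrt{2qh}$. It follows that $a=-F-b\ge-h-\sqrt{2qh}$. The range of $a$ thus has length at most $w$, which gives the inclusion.

For the second, note that the convex set $K_h$ contains $(0,0)$, $(-h,0)$ and $(0,-h)$. If $h\ge n/16$, then $w\le9h$ and $|K_h|\ge h^2/2\ge hw/18$. If $h<n/16$, put $y=\sqrt{nh}/4$, so that $h<y<p$. Then

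$$\psi_p(y)+\psi_q(-y-h)\le\frac{y^2}{p}+\frac{(2y)^2}{2q}\le\frac{9y^2}{n}\le h ,$$

so $K_h$ also contains $(y,-y-h)$. This point spans with $(0,0)$ and $(-h,0)$ a triangle of area $h(y+h)/2\ge hw/16$. In both cases $|K_h|\ge|\mathcal R_h|/72$. Convexity gives $\theta K_h\subset K_{\theta h}$, which completes the proof of eq. (12).

Let $k_*=\lceil8\log_2N\rceil$. A *descent* at a node is the following fixed list of attempts.

- For each level $k=k_*,k_*-1,\dots,6$, with $h=2^k$, make $3200k$ attempts with proposals uniform on $\mathcal R_h\cap\{|\alpha+\beta|\ge h/4\}$.
- Finish with one attempt whose proposal is uniform on $\mathcal R_{32}$.

Suppose that level $k$ begins with $F\le h$. By eq. (11), a proposal that raises $F$ is accepted with probability at most $e^{-h/4}$. If none is accepted, $F$ does not increase. As long as $h/2<F\le h$, every point of $K_{h/4}$ is a possible target by eq. (12). Each attempt then moves into $K_{h/4}$ with probability at least $1/(16\cdot72\,e)>1/3200$. The level therefore ends with $F>h/2$ with probability at most

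$$e^{-k}+3200\,k\,e^{-2^{k-2}} .$$

These numbers sum to less than $0.01$ over $k\ge6$. From $F\le N^8$, the last attempt thus starts in $K_{32}$ with probability at least $0.99$.

From $K_{32}$, every point of $K_1$ is a possible target and is accepted with probability at least $e^{-2}$. By eq. (12), $|K_1|/|\mathcal R_{32}|\ge1/(72\cdot32^2)$. Multiplying these factors gives

$$\text{law of }u\text{ after a descent}\ \ge\ 10^{-6}\,\mathrm{unif}(K_1),\qquad\text{whenever initially }F(u)\le N^8 .\tag{13}$$

At level $k$ we have $D\le w$ and $h/4\le\Gamma\le h$, so eq. (9) gives $J=O\big(k(1+\sqrt{n/2^k})\big)$. In the last attempt, $J\le 2w=O(\sqrt n)$. The number of gates in a descent is therefore

$$O\Big(n^{3/2}+n\sum_{k=6}^{k_*}k^2\big(1+\sqrt n\,2^{-k/2}\big)\Big)=O\big(n^{3/2}+n\log^3N\big).\tag{14}$$

The leading term comes from the levels closest to equilibrium.

We assemble the descents into a *half-program* with three stages.

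1. Apply heat-bath moves to the spheres $1,\dots,N-1$, and then to $N-1,\dots,1$.
2. At every node of depth $d$, perform $m_d=2\cdot10^6(d+2)$ descents.
3. Apply one heat-bath move inside every leaf with two gaps.

Let $Q$ be the resulting transition kernel on $\Omega$. We show that

$$\|Q(g,\cdot)-\pi\|_{\rm TV}\le\tfrac14\qquad\text{for every }g\in\Omega.\tag{15}$$

Put $\kappa=1/(100N)$. With probability at least $0.96$, all $2(N-1)$ uniform fractions drawn in stage 1 lie in $[\kappa,1-\kappa]$. Each heat-bath move then gives both gaps at least a fraction $\kappa$ of their sum. Some initial gap is at least $L/N$, so after the forward pass $g_N\ge\kappa^{N-1}L/N$. After the backward pass, every gap is at least $\kappa^{2N-2}L/N\ge\kappa^{2N}L$. On this event, every node has

$$F\le2N^2\log(100N)\le N^3 .$$

In stage 2, the node coordinates evolve independently, and the gaps remain positive between attempts with probability one. By eq. (10), an attempt raises $F$ by at most the initial value of its demon, which has mean one. A node undergoes $O(\log^3N)\le N$ attempts. By Markov's inequality, its value of $F$ ever exceeds $N^8$ with probability at most $2N^{-5}$.

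Now take two initial configurations, and condition on successful outcomes of stage 1 for both. We couple the two copies separately at each node. While both have $F\le N^8$, eq. (13) lets them merge with probability $10^{-6}$ in each descent, after which they move together. They fail to merge with probability at most

$$(1-10^{-6})^{m_d}+4N^{-5}\le4^{-d-2}+4N^{-5}.$$

Stage 3 merges the leaf coordinates exactly. The final configurations thus differ with probability at most

$$2\cdot0.04+\sum_{d\ge0}2^d\,4^{-d-2}+4N^{-4}\le\tfrac14 .$$

Since $Q$ preserves $\pi$, averaging the second initial configuration over $\pi$ proves eq. (15).

The full *program* is the half-program followed by the same attempts in reverse order. Each attempt is reversible, so the second half has as its kernel the adjoint $Q^*$ of $Q$ with respect to $\pi$. Fix $g$. By eq. (15), $Q(g,\cdot)\ge\varphi\,\pi$ for a function $0\le\varphi\le1$ with $\int\varphi\,d\pi\ge3/4$. A second use of eq. (15) gives $(Q\varphi)(g')\ge1/2$ for every $g'$. Hence, for every measurable $\mathcal A\subset\Omega$,

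$$QQ^*(g,\mathcal A)\ \ge\int\varphi(g')\,Q^*(g',\mathcal A)\,\pi(dg')=\int_{\mathcal A}Q\varphi\,d\pi\ \ge\ \tfrac12\,\pi(\mathcal A).\tag{16}$$

Number the attempts of the program by $m$, and let $R_m$ and $\rho_m$ be their lengths and parameter distributions. By eq. (14), the total length is

$$T=\sum_mR_m=O(N)+\sum_{d\le\log_2N}2^d(d+2)\,O\Big(\frac{N^{3/2}}{2^{3d/2}}+\frac{N}{2^d}\log^3N\Big)=O(N^{3/2}).\tag{17}$$

A run of the program lasts at most $2T$ single-sphere steps.

## Restarts, global balance, perfect sampling

So far, we have observed the configuration only between attempts. It remains to obtain a time-homogeneous chain that satisfies global balance at every single-sphere step.

The lifting variable is either a rest state $*$ or a tuple $\lambda=(m,\omega,r,\pm,E)$. It thus comprises two counters, a sign and at most three real numbers. We first define a kernel $P_0$. Inside attempt $m$, it follows eq. (6), or makes the heat-bath move. A step that reaches an exit immediately draws the entry, parameter and demon of attempt $m+1$, or goes to $*$ if $m$ is the last attempt. In the state $*$ no sphere moves, and the first attempt is entered with probability $1/T$ per step. We set

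$$\nu(*)=\frac12,\qquad \nu(m,d\omega,r,\pm,dE)=\frac{1}{4T}\,\rho_m(d\omega)\,e^{-E}dE .\tag{18}$$

To verify that $P_0$ preserves $\pi\otimes\nu$, we measure flows in units of $1/(4T)$. Fix a staircase attempt, its parameter $\omega$ and a value of $r$. Each of $(r,+)$ and $(r,-)$ carries the measure $\mu$, and $G_r$ preserves $\mu$. The flow into $(r+1,+)$ is therefore

$$\underbrace{\mu\big|_{\operatorname{range}G_r}}_{\text{accepted from }(r,+)}+\underbrace{\mu\big|_{(\operatorname{range}G_r)^c}}_{\text{reversed from }(r,-)}=\mu .\tag{19}$$

The same identity, with the domain in place of the range, holds for the flow into $(r-1,-)$. This balances all states other than the entries and $*$.

Eq. (19) and its counterpart also show that the two exits together carry the configuration flow $2\pi$, that is, twice the equilibrium measure. The same is true for a heat-bath attempt. This flow is divided equally between the two entries of the next attempt, with fresh $\omega$ and $E$, which balances them. The rest state has weight $2T$ in these units. It sends the same flow to the first attempt as it receives from the last. Global balance follows.

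Some states in the middle of an attempt are trapped between two forbidden gates and never reach an exit. As in ECMC, restarts restore ergodicity. Our final chain $P$ makes a step of $P_0$ with probability $1-1/T$. Otherwise it keeps $g$ and redraws $\lambda$ from $\nu$. Both operations preserve $\pi\otimes\nu$. The active sphere is determined by $(m,\omega,r)$, and may be taken to be sphere $1$ at rest and for identity gates. Thus $P$ is a local lifted chain.

Start $P$ in an arbitrary lifted state $z$, and consider the following sequence of events within $4T$ steps.

1. There is exactly one restart, and it occurs among the first $T$ steps. This has probability $(1-1/T)^{4T-1}\ge2^{-8}$.
2. The restart selects $*$. This has probability $1/2$.
3. The chain leaves $*$ within the next $T$ steps. This has conditional probability at least $1/2$.
4. The program runs without interruption, and necessarily ends in $*$ by time $4T$. By eq. (16), its output lies in $\mathcal A$ with probability at least $\pi(\mathcal A)/2$.
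5. The chain stays in $*$ until time $4T$. Whatever the output and the duration of the run, this has conditional probability at least $(1-1/T)^{4T}\ge2^{-8}$.

Multiplying these bounds, we find

$$P^{4T}\big(z,\ \mathcal A\times\{*\}\big)\ \ge\ 2^{-19}\,\pi(\mathcal A)\qquad\text{for all }z\text{ and }\mathcal A.\tag{20}$$

Any two copies of the chain can thus be merged with probability $2^{-19}$ in each block of $4T$ steps. Taking one copy stationary gives

$$\sup_z\big\|P^t(z,\cdot)-\pi\otimes\nu\big\|_{\rm TV}\ \le\ \big(1-2^{-19}\big)^{\lfloor t/(4T)\rfloor}.\tag{21}$$

Together with eq. (17), this proves the upper bound of eq. (1).

Eq. (20) also yields a stopping rule, by the splitting construction of Nummelin [16]. After a block of $4T$ steps that leads from $z$ to $z'$, stop with probability

$$2^{-19}\,\frac{d(\pi\otimes\delta_*)}{dP^{4T}(z,\cdot)}(z'),\tag{22}$$

which is at most one by eq. (20). Given the history up to the start of a block, the rule stops at its end with a configuration in $\mathcal A$ with probability exactly $2^{-19}\pi(\mathcal A)$. The stopped configuration therefore has law $\pi$, independently of the initial state and of the stopping time. The mean stopping time is $2^{21}T=O(N^{3/2})$. Unlike the coupon-collector rule of [7], this rule is an existence result, as we have no efficient way to evaluate eq. (22). The chain $P$ and its mixing bound do not depend on evaluating it.

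## Conclusions

For hard spheres on a continuous ring, the best mixing time of a local lifted chain with a product steady state is of order $N^{3/2}$. A chain that attains it also admits a perfect-sampling stopping rule on that scale. The $O(N^2)$ result of Lei and Krauth cannot be improved by any configuration-independent choice of initial spheres and chain lengths. It can be improved by a factor of order $\sqrt N$, and by no more, within the class of local lifted chains.

The gain comes from the fact that a continuum move is limited by the size of the adjacent gaps, and not by the mean gap. Far from equilibrium, the configuration itself contains the free energy needed to create a large gap without violating global balance. The worst initial state then costs no more, in order of magnitude, than decorrelating an equilibrium density fluctuation.

Our constants are far too large for practical use, and the construction does not apply to lattice models with nearest-neighbor hops, where the diameter bound of [11] holds. It remains open whether a simple event-driven algorithm, with an explicit stopping rule, reaches the same scaling, and whether traveling voids can accelerate mixing in higher dimensions.
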